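# Continuous Actors in Approximate Dynamic Programming: Almost Everywhere Stability and Near Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate dynamic programming the control is produced by a continuous approximator, the actor, although the greedy policy that it imitates may be discontinuous. Uniform bounds on the actor's error can then be unattainable, and it can happen that no continuous feedback brings every state to the origin. This study shows when the failure can be confined to a set of measure zero. Consider an undiscounted discrete-time problem with real-analytic dynamics, unconstrained controls, and a nonzero input Jacobian at the origin. If the optimal value function is finite and is continuous at the origin, then a continuous, time-invariant, deterministic feedback brings almost every state to the origin. Its average cost, under any prescribed initial density with finite optimal average, can be made arbitrarily close to the optimum. A corresponding bound holds for critics obtained by approximate value iteration. A finite ReLU network suffices on a compact convex invariant domain if the linearization is stabilizable and the system has a linear output of relative degree one. For analytic systems with controllable linearization on a compact invariant domain, an actor that is accurate near the origin and only accurate on average elsewhere can be repaired by a uniformly small correction. Examples show that, in the general theorem, the exceptional set cannot be removed, analyticity cannot be weakened to smoothness, and continuity cannot be improved to any fixed Hölder exponent.

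## I. Introduction

Approximate dynamic programming (ADP) designs a feedback in two stages. A critic is fitted to the value function, commonly by value iteration [2], and an actor is then fitted to the greedy policy of the critic. For undiscounted deterministic problems, Heydari [1] showed that critic errors bounded by a fraction of the state cost do not accumulate. Related bounds appear in relaxed dynamic programming [3], and stopping rules for exact value iteration are studied in [4]. Ref. [1] also proves stability under the trained actor, provided that the actor's error obeys a bound at every state.

The two stages are not on the same footing. The function fitted by the critic is continuous [1, Theorem 1]. The minimizer fitted by the actor need not be, as [1] itself observes. Where the minimizer jumps, no continuous actor is uniformly accurate, however rich its architecture. The actor must pass through intermediate controls, and these may be harmful. Confining them to a thin region does not settle the matter. The region may contain a spurious attractor, and a trapped set of positive probability makes the average undiscounted cost infinite. It is therefore not clear that the actor stage can succeed even with a perfect critic.

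Obstructions to continuous stabilization are classical [5], [6]. They are usually avoided with discontinuous feedback [7]–[9] or time-varying feedback [10]. Another option is to ask for convergence from almost every state. Density functions certify this property [11], [12], and they have been used for optimal stabilization in discrete time without requiring the feedback to be continuous [13]. In continuous time, Rifford [14] constructs almost everywhere stabilizing feedbacks that are smooth on a dense open set.

The closest result on costs is due to Kunisch and Vásquez-Varas [15]. For continuous-time control-affine systems, under a Lyapunov-type hypothesis, they construct smooth feedbacks whose costs over finite, growing horizons converge in $L^p$ to the value function. Mean-error bounds for discounted value iteration are given in [16]. To my knowledge, no earlier result derives from controllability a single continuous feedback that is nearly optimal over the whole undiscounted horizon in discrete time.

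This study provides such a result. Throughout, the allowed controls form convex sets and keep the state in the domain. Theorems 1–3 start from a continuous critic satisfying a Bellman inequality, which Lemma 1 obtains from value iteration or from the optimal value function.

- **Theorem 1.** For analytic dynamics with a nonzero input Jacobian at the origin, some continuous actor brings almost every state to the origin. Its average cost exceeds the average of the critic by as little as desired.
- **Theorem 2.** On a compact convex domain, with a stabilizable linearization, a linear output of relative degree one, and a continuous initial density, the actor can be a finite ReLU network. Smooth dynamics suffice here.
- **Theorem 3.** For analytic dynamics with controllable linearization on a compact domain, the actor's error away from the origin need only be small in the mean, at the price of a small correction to the actor. The threshold does not depend on the actor's architecture or Lipschitz constant.

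The proofs begin with a randomized actor and replace its random number by a rapidly oscillating function of the state. Purification of randomized policies is well known when measurability is all that is required [17]. The difficulty here is to retain continuity over an infinite horizon. The successive oscillatory corrections are in the spirit of Nash [18], the corrected critic is a perturbed test function [19], and the curves in the proof of Theorem 2 are a simple form of standard pairs [20].

Section II states the problem, and Section III describes the critics. Section IV contains the theoretical analyses, Section V the examples, and Section VI the conclusions. The longer proofs are in the appendix.

## II. Optimal Control Problem

Consider the system and the cost
$$x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=Q(x)+u^TRu. \tag{1}$$
As in [1], $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is smooth with $f(0,0)=0$, and $R$ is positive definite. The function $Q$ is smooth, convex, and positive definite, and hence radially unbounded. The *linearization* is the pair of Jacobians $(f_x(0,0),f_u(0,0))$.

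The state lies in a closed set $\Omega$ containing the origin in its interior. At state $x$, the control is taken from a nonempty set $\mathcal A(x)$. The following is assumed throughout.

**Assumption 1.** The set $\mathcal A=\{(x,u):x\in\Omega,\ u\in\mathcal A(x)\}$ is relatively open in $\Omega\times\mathbb R^m$. Each $\mathcal A(x)$ is convex, $0\in\mathcal A(0)$, and $f(\mathcal A)\subset\Omega$.

This holds for the unconstrained problem, where $\Omega=\mathbb R^n$ and $\mathcal A(x)=\mathbb R^m$. It also holds when $f$ is affine in $u$, $\Omega$ is convex, and the sets $\mathcal A(x)=\{u:f(x,u)\in\operatorname{int}\Omega\}$ are nonempty.

**Definition 1.** An *actor* is a continuous map $h:\Omega\to\mathbb R^m$ with $h(x)\in\mathcal A(x)$. Its value $V_h(x_0)\in[0,\infty]$ is the cost (1) under $u_k=h(x_k)$.

The optimal value $V^*$ is the infimum of (1) over all allowed control sequences. A trajectory of finite cost converges to the origin. An *initial distribution* is a probability measure on $\Omega$ with a density, and "almost every" refers to Lebesgue measure.

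Two standard facts are used repeatedly.

- A real-analytic function on $\mathbb R^d$ that is not identically zero is nonzero almost everywhere.
- If a smallness requirement is met locally by all sufficiently small positive constants, then it is met by a continuous positive function. This follows from a partition of unity.

## III. Exact and Approximate Value Iteration

With an error $\epsilon^i$ at iteration $i$, value iteration reads
$$\hat V^{i+1}(x)=\inf_{u\in\mathcal A(x)}\big[U(x,u)+\hat V^i(f(x,u))\big]+\epsilon^i(x). \tag{2}$$
Only the following property of its output is needed.

**Definition 2.** A *certified critic* is a continuous function $W:\Omega\to\mathbb R_+$ with $W(0)=0$ and
$$\inf_{u\in\mathcal A(x)}\big[U(x,u)+W(f(x,u))\big]\le W(x),\qquad \forall x\in\Omega. \tag{3}$$

**Lemma 1.**

(a) In (2), let $0\le\hat V^0\le Q$ and $|\epsilon^j|\le cQ$ for all $j$. Suppose that $\hat V^i$ is continuous and $\hat V^{i+1}-\hat V^i\le c'Q$, where $c,c'\ge0$ and $c+c'<1$. Then $W=\hat V^i/(1-c-c')$ is a certified critic, and $W\le\frac{1+c}{1-c-c'}V^*$.

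(b) If $\mathcal A(x)=\mathbb R^m$ for all $x$, and $V^*$ is finite on $\Omega$ and continuous at the origin, then $V^*$ is a certified critic.

(c) Suppose that a certified critic exists. For each compact $C\subset\Omega$ and each neighborhood $O$ of the origin, there is an $N$ such that every state in $C$ can be steered into $O$ in exactly $N$ steps.

*Proof.* (a) This is essentially the critic analysis of [1]. Induction with the Bellman equation gives $0\le\hat V^j\le(1+c)V^*$, and in particular $\hat V^i(0)=0$. Moreover,
$$\inf_u\big[U+\hat V^i\circ f\big]\le\hat V^i+(c+c')Q,\qquad (1-c-c')U\le U-(c+c')Q.$$
Together these give (3).

(b) The Bellman equation gives (3), so it remains to show continuity. Follow a nearly optimal control sequence for $x$ until the state is close to the origin. The same controls bring nearby states close to the origin, where $V^*$ is small. This proves upper semicontinuity.

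If $x^j\to x$ and $V^*(x^j)$ is bounded, then nearly optimal controls for the $x^j$ are bounded. A diagonal subsequence and Fatou's lemma give lower semicontinuity.

(c) By (3), controls can be chosen with $W(x_{k+1})\le W(x_k)-Q(x_k)/2$. Since $W\ge Q$, some sublevel set $\{W\le w\}$ with $w>0$ lies in $O$. Outside that set, $Q\ge q$ for some $q>0$. Any $N\ge2\max_CW/q$ works. ∎

The hypotheses in part (a) are, in essence, the critic and termination conditions of [1]. Ref. [1] further requires the difference $\mu$ between the actor and the greedy policy to satisfy
$$\|\mu(x)\|\le\frac{(1-c)Q(x)-\delta(x)}{L_U+L_V},\qquad\forall x\in\Omega. \tag{4}$$
Here $\delta$ is the termination tolerance, and $L_U$, $L_V$ are Lipschitz constants in $u$. No actor satisfies (4) if the greedy policy jumps by more than twice the right side. The analysis below does not use (4).

## IV. Theoretical Analyses

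### A. Randomized Actors

A *randomized actor* is a continuous map $H:\Omega\times\mathbb R\to\mathbb R^m$ that is 1-periodic in its second argument and satisfies $H(x,\theta)\in\mathcal A(x)$. At each step it applies $H(x_k,\theta_k)$, where the $\theta_k$ are independent and uniform on $[0,1]$. Write
$$P_H\phi(x)=\int_0^1\phi\big(f(x,H(x,\theta))\big)\,d\theta,\qquad U_H(x)=\int_0^1U(x,H(x,\theta))\,d\theta .$$
The operator $P_H$ preserves continuity.

Several independent uniform variables may be used in place of one. Indeed, there is a continuous measure-preserving map from $[0,1]$ onto any cube with its uniform law [21]. It becomes periodic when composed with the triangle wave
$$z(\theta)=2\operatorname{dist}(\theta,\mathbb Z).$$

**Definition 3.** A *certified triple* $(H,W,S)$ consists of a randomized actor $H$, a continuous $W:\Omega\to\mathbb R_+$ with $W(0)=0$, and a compact set $S\subset\Omega$ containing the origin. They must satisfy
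$$U_H+P_HW\le W\quad\text{on }\Omega. \tag{5}$$
In addition, for $x\in S$, the control $H(x,\theta)$ is independent of $\theta$ and $f(x,H(x,\theta))\in S$.

By (5), $W$ is a certified critic and bounds the expected total cost under $H$.

**Lemma 2.** Let $W$ be a certified critic and $\varepsilon>0$.

(a) There is a certified triple $(H,(1+\varepsilon)W,\{0\})$.

(b) If $f_x(0,0)+f_u(0,0)K$ is Schur stable, there is a certified triple $(H,\tilde W,S)$ with $\tilde W\le(1+\varepsilon)(W+\varepsilon)$. Here $S\subset\operatorname{int}\Omega$ is an ellipsoid $\{x^T\Pi x\le\text{const}\}$ on which $H=Kx$ and $\tilde W=x^T\Pi x$.

*Proof.* (a) Put $\tilde W=(1+\varepsilon)W$ and
$$g(x,u)=U(x,u)+\tilde W(f(x,u))-\tilde W(x).$$
Then $\inf_ug(x,u)\le-\varepsilon Q(x)$. Hence $\Omega\setminus\{0\}$ is covered by relatively open sets, on each of which some constant control is allowed and makes $g$ negative. Let $p_1,p_2,\dots$ be a locally finite partition of unity subordinate to this cover, with associated controls $u_1,u_2,\dots$.

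For $x\ne0$, let $H^0(x,\cdot)$ be the periodic step function that equals $u_j$ on $[\sum_{i<j}p_i(x),\sum_{i\le j}p_i(x))$. For a continuous function $t(x)\in(0,1)$, set
$$H(x,\theta)=\frac1{t(x)}\int_0^{t(x)}H^0(x,\theta+s)\,ds .$$
This function is continuous. Its values are convex combinations of the $u_j$ with $p_j(x)>0$, so they are allowed.

If $J(x)$ is the number of such indices, then $H$ differs from $H^0$ on a set of $\theta\in[0,1]$ of measure at most $J(x)t(x)$. The function $\sum_jp_j(x)g(x,u_j)$ is continuous and negative. Therefore (5) holds for $x\neq0$ when $t(\cdot)$ is small enough.

Finally, $g(x,u_j)<0$ implies $u_j^TRu_j\le\tilde W(x)$. By convexity, $H^TRH\le\tilde W(x)$. Thus $H$ extends continuously by $H(0,\cdot)=0$.

(b) Take a quadratic Lyapunov function $L$ of the linearized closed loop and a small sublevel set $E$ of $L$. Since $U(x,Kx)=O(|x|^2)$, multiplying $L$ by a large constant gives
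$$U(x,Kx)+L(f(x,Kx))\le L(x)\ \text{ on }E,\qquad L>W+\varepsilon\ \text{ on }\partial E.$$
Define $W'=\min\{L,W+\varepsilon\}$ on $E$ and $W'=W+\varepsilon$ elsewhere. This function is continuous and equals $L$ near the origin. It satisfies (3): use $Kx$ where $W'=L$, and use (3) for $W$ elsewhere.

Now repeat part (a) for $W'$. On one set of the cover, a small punctured open ellipsoid, use the feedback $Kx$ in place of a constant control. Choose all other sets of the cover disjoint from a smaller closed ellipsoid $S$. ∎

### B. Continuity Analysis

The next lemma is the main step. It removes almost all of the randomness on a compact set while keeping a certificate valid at every state. For Lemmas 3 and 4, let $f$ be real-analytic with $f_u(0,0)\ne0$, and let $\nu$ be a finite measure on $\Omega$ with a density.

**Lemma 3.** Let $(H,W,S)$ be certified, with $\int W\,d\nu<\infty$. Let $\tau:\Omega\to\mathbb R_+$ be continuous and positive off $S$, let $D\subset\Omega\setminus S$ be compact, and let $\varepsilon>0$. There is a certified triple $(H',W',S)$, with $H'=H$ on $S$, such that:

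1. $\int W'\,d\nu\le\int W\,d\nu+\varepsilon$;
2. every value $H'(x,\theta)$ is within $\tau(x)$ of the set $H(x,\mathbb R)$;
3. $\operatorname{diam}H'(x,\mathbb R)\le2\tau(x)$ for $x\in D$.

*Proof.* See the appendix.

**Lemma 4.** Let $(H,W,S)$, $\tau$, and $\varepsilon$ be as in Lemma 3. There is an actor $h$, with $h=H$ on $S$, such that
$$\operatorname{dist}\big(h(x),H(x,\mathbb R)\big)\le\tau(x),\qquad\int V_h\,d\nu\le\int W\,d\nu+\varepsilon .$$

*Proof.* Decrease $\tau$ so that $\tau(x)\le\operatorname{dist}(x,S)$ and the closed $\tau(x)$-neighborhood of $H(x,\mathbb R)$ lies in $\mathcal A(x)$. Starting from $(H_0,W_0)=(H,W)$, obtain $(H_k,W_k)$ from $(H_{k-1},W_{k-1})$ by Lemma 3. At stage $k$, use $2^{-k}\tau$, $2^{-k}\varepsilon$, and
$$D_k=\{x\in\Omega:|x|\le k,\ \operatorname{dist}(x,S)\ge1/k\}.$$

For $x\in D_k$, all values of all $H_j(x,\cdot)$ with $j\ge k$ lie in one set of diameter at most $2^{2-k}\tau(x)$. Hence $H_j$ converges, locally uniformly off $S$ and uniformly in $\theta$, to a continuous function $h(x)$. Put $h=H$ on $S$.

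All values of all $H_j(x,\cdot)$ are within $\tau(x)$ of $H(x,\mathbb R)$, and $\tau$ vanishes on $S$. It follows that $h$ is an actor. It also follows that $H_j(x^j,\theta^j)\to h(x)$ whenever $x^j\to x$.

Fix $x_0$ and a horizon $T$. For every realization of the random variables, the first $T$ states and controls under $H_j$ converge to those under $h$. The expected cost under $H_j$ is at most $W_j(x_0)$. Applying Fatou's lemma and letting $T\to\infty$ gives
$$V_h(x_0)\le\liminf_jW_j(x_0).$$
A second application of Fatou's lemma, with respect to $\nu$, completes the proof. ∎

### C. Stability Analysis

**Theorem 1.** Let $f$ be real-analytic with $f_u(0,0)\neq0$. Let $W$ be a certified critic, let $\nu$ be an initial distribution with $\int W\,d\nu<\infty$, and let $\varepsilon>0$. There is an actor $h$ such that:

(a) $V_h(x_0)<\infty$, and hence $x_k\to0$, for almost every $x_0\in\Omega$;

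(b) $\int V_h\,d\nu\le\int W\,d\nu+\varepsilon$.

If the linearization is stabilizable, $h$ can be chosen so that, in addition:

(c) $h$ is linear near the origin, the origin is exponentially stable, and its region of attraction is relatively open and of full measure in $\Omega$.

*Proof.* Add to $\nu$ a small multiple of the measure $e^{-|x|^2}(1+W(x))^{-1}dx$. Apply Lemma 2 with a sufficiently small parameter, and then apply Lemma 4. This gives (b) for the enlarged measure, with $\varepsilon/2$ in place of $\varepsilon$, and hence (b) for $\nu$. The enlarged measure has a positive density, so (a) follows.

For (c), use Lemma 2(b). Then $h=Kx$ on $S$, and the region of attraction is open because the closed loop is continuous. ∎

**Corollary 1.** Let $f$ be real-analytic with $f_u(0,0)\ne0$, and let $\nu$ be an initial distribution with $\int V^*d\nu<\infty$.

(i) If the controls are unconstrained, and $V^*$ is finite and continuous at the origin, then
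$$\inf_h\int V_h\,d\nu=\int V^*d\nu, \tag{6}$$
where the infimum is over actors that bring almost every state to the origin.

(ii) Under the hypotheses of Lemma 1(a), for every $\varepsilon>0$ some such actor satisfies
$$\int V_h\,d\nu\le\frac{1+c}{1-c-c'}\int V^*d\nu+\varepsilon .$$

*Proof.* Combine Lemma 1, Theorem 1, and $V_h\ge V^*$. ∎

Neither the existence of a continuous stabilizer nor continuity of the greedy policy is assumed. The actor of Theorem 1 involves infinitely many oscillatory corrections, and Section V shows that some such roughness is unavoidable. Under a structural condition, a finite construction suffices.

**Theorem 2.** Let $\Omega$ be compact and convex, and let the linearization be stabilizable. Suppose that there are a row vector $\ell$ and a vector $b\in\mathbb R^m$ such that
$$\ell f_u(x,u)b>0,\qquad\forall(x,u)\in\mathcal A. \tag{7}$$
Let $W$ be a certified critic, let $\nu$ be an initial distribution with a continuous density, and let $\varepsilon>0$. Then (a)–(c) of Theorem 1 hold for a piecewise affine actor with finitely many pieces. Analyticity of $f$ is not required.

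*Proof.* See the appendix.

Every continuous piecewise affine map with finitely many pieces is computed exactly by a finite ReLU network [22]. Condition (7) says that the output $\ell x$ has relative degree one. It holds for every system $x_{k+1}=F(x_k)+gu_k$ with a constant matrix $g\ne0$, which is the form of the example in [1].

The last result concerns an actor $\hat h$ that has already been trained. Define its *defect* by
$$\varrho(x)=\max\big\{0,\ U(x,\hat h(x))+W(f(x,\hat h(x)))-W(x)\big\}.$$

**Theorem 3.** Let $\Omega$ be compact, let $f$ be real-analytic, and let the linearization be controllable. Fix a certified critic $W$, an initial distribution $\nu$, a compact set $\mathcal A_0\subset\mathcal A$, and $w,\alpha,\varepsilon>0$. There is an $\eta>0$ with the following property.

Let $\hat h$ be any actor with graph in $\mathcal A_0$ such that
$$\varrho=0\ \text{ on }\{W\le w\},\qquad\int_\Omega\varrho\,dx\le\eta . \tag{8}$$
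Then there is an actor $h$, with $\sup_\Omega|h-\hat h|\le\alpha$, that satisfies (a) and (b) of Theorem 1 and makes the origin asymptotically stable.

*Proof.* See the appendix.

To compare (8) with (4), take $W$ from Lemma 1(a). A greedy control for $\hat V^i$, when it exists, has zero defect. With the Lipschitz constants of (4), this gives
$$\varrho\le\Big(L_U+\frac{L_V}{1-c-c'}\Big)\|\mu\| .$$
Thus, away from the origin, a small mean-square error is enough. This is the quantity that least-squares training seeks to reduce.

The correction cannot be omitted. For $x_{k+1}=u_k$, an actor that vanishes except for a narrow plateau of height $1/2$ around $x=1/2$ has arbitrarily small mean error. It nevertheless traps an interval.

## V. Examples

In both examples $\Omega=[-5,5]$, $\mathcal A(x)=\mathbb R$, and $U=x^2+u^2$.

### A. The Exceptional Set Cannot Be Removed

**Proposition 1.** For $f(x,u)=\pi\sin x+\tanh u$, Theorems 1 and 2 apply with $W=V^*$. Every actor has a nonzero closed-loop equilibrium.

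*Proof.* The domain is invariant, the linearization is controllable, and $f_u>0$. The number $\pi\sin x$ lies within $\pi/4<1$ of the set $\{0,\pm\pi/2,\pm\pi\}$, so this set can be reached in one step. With $u=0$, one has $\pm\pi/2\mapsto\pm\pi\mapsto0$. Hence $V^*$ is finite. Near the origin, the control $u=-\operatorname{artanh}(\pi\sin x)$ shows that $V^*(x)\to0$ as $x\to0$. Lemma 1(b) therefore applies.

For any actor $h$,
$$f(\pi/2,h(\pi/2))>\pi-1>\pi/2,\qquad f(\pi,h(\pi))<1<\pi .$$
By continuity, there is an equilibrium in $(\pi/2,\pi)$. ∎

This system has no admissible policy on $\Omega$ in the sense of [1]. Nevertheless, finite ReLU actors bring almost every state to the origin and approach the optimal average cost for any continuous initial density.

### B. The Regularity in Theorem 1 Cannot Be Improved

Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(s)\ge\psi_0>0$ for $|s|\ge0.4$. Consider
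$$f(x,u)=x-\psi(x-3-\tanh u)\,(x-\sin u). \tag{9}$$

**Proposition 2.** For (9), the linearization is controllable and $V^*$ is a certified critic. Moreover:

(a) If $\psi$ vanishes near zero, every actor leaves a nondegenerate interval of states that never converge to the origin.

(b) If $\psi=\tanh^{2p}$ for a positive integer $p$, then $f$ is analytic and Theorem 1 applies. However, every actor that is Hölder continuous with exponent $a\in(1/(2p),1]$ leaves such an interval.

*Proof.* The value $f(x,u)$ is a convex combination of $x$ and $\sin u$, so $\Omega$ is invariant. Also, $f_u(0,0)=\psi(-3)>0$.

Use $u=0$ when $|x-3|\ge0.4$, and $u=\pi$ otherwise. Since $\tanh\pi>0.99$, this gives $|f|\le(1-\psi_0)|x|$. A nonzero control is used only finitely often, and never when starting near the origin. Hence Lemma 1(b) applies.

For any actor $h$, the function $\phi(x)=x-3-\tanh h(x)$ is negative at $2$ and positive at $4$. Let $\bar x\in(2,4)$ be a zero of $\phi$.

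In case (a), all states near $\bar x$ are equilibria.

In case (b), $|\phi(x)|\le C|x-\bar x|^a$. For $x\in[\bar x,\bar x+r]$ with $r$ small, $2pa>1$ gives
$$0\le x-f(x,h(x))\le6C^{2p}(x-\bar x)^{2pa}\le x-\bar x .$$
This interval is therefore invariant. ∎

Part (a) shows that Theorem 1 fails for $C^\infty$ dynamics. Part (b) shows that no Hölder exponent works for all analytic systems. With $p=1$, it excludes every Lipschitz actor, so condition (7) cannot be dropped from Theorem 2.

## VI. Conclusions

For analytic discrete-time systems with a nonzero input Jacobian at the origin, a certified critic can always be matched by a continuous actor. The actor brings almost every state to the origin and achieves the critic's cost bound on average, up to an arbitrarily small loss. Under the additional hypotheses of Theorems 2 and 3, respectively, the actor can be a finite ReLU network or a small correction of an actor trained to small mean error.

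These are existence results. No bounds are given on the network size or on the threshold $\eta$, the actors may be highly oscillatory, and robustness to measurement errors is not claimed. Whether smooth or polynomial actors suffice under (7) remains open.

## Appendix

### Proof of Lemma 3

Fix a row vector $\ell$ with $\ell f_u(0,0)\ne0$, and let $\xi$ be uniform on $\Xi=[-1,1]^m$.

*Step 1: Add a small noise.* Put $W_1=(1+2\delta)W$, where $\delta>0$ is so small that $2\delta\int W\,d\nu\le\varepsilon/2$. By (5),
$$U_H+P_HW_1\le W_1-2\delta Q .$$
Choose a continuous $\beta\ge0$ that vanishes exactly on $S$, and define
$$g(x,s)=\mathbb E_\xi\big[U(x,u)+W_1(f(x,u))\big],\qquad u=H(x,s)+\beta(x)\xi .$$
Take $\beta$ so small that all these controls are allowed, $\sqrt m\,\beta\le\tau$, and
$$\bar g(x):=\int_0^1g(x,s)\,ds\le W_1(x)-\delta Q(x).$$

*Step 2: Replace the old random variable by a phase.* Let $\chi:\Omega\to[0,1]$ be continuous, equal to one on $D$, and supported in a compact set $D'\subset\Omega\setminus S$. For $\Lambda>0$, let $H_\Lambda$ be the randomized actor
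$$u=H\big(x,\Lambda\ell x+(1-\chi(x))\theta\big)+\beta(x)\xi ,$$
where $\theta$ is uniform on $[0,1]$ and independent of $\xi$. This actor agrees with $H$ on $S$ and has properties 2 and 3. Denote its transition operator and mean stage cost by $P_\Lambda$ and $U_\Lambda$. Then
$$U_\Lambda+P_\Lambda W_1\le W_1-\delta Q+r_\Lambda,\qquad r_\Lambda(x)=E(x,\Lambda\ell x), \tag{10}$$
where
$$E(x,s)=\int_0^1g\big(x,s+(1-\chi(x))\theta\big)\,d\theta-\bar g(x).$$
The function $E$ is continuous, periodic in $s$ with mean zero, and zero for $x\notin D'$. Write $\|E\|$ for its maximum modulus.

All controls lie in $H(x,\mathbb R)+\beta(x)\Xi$, regardless of $\Lambda$. On $S$, this set is a single control that keeps the state in $S$. By continuity and compactness, the following hold for each $j$, uniformly in $\Lambda$ and in the random variables:

- (F1) From a compact set of initial states, the states and controls of the first $j$ steps remain in a compact set.
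- (F2) There is a relatively open neighborhood $O_j$ of $S$ from which $D'$ cannot be reached in $j$ or fewer steps.

*Step 3: Averaging over one step.* Put $\zeta(x)=|\ell f_u(x,0)|^2$. This function is analytic and positive at the origin. The first claim is that
$$P_\Lambda r_\Lambda\to0\ \text{ uniformly on compact subsets of }\{x\in\Omega\setminus S:\zeta(x)>0\} \tag{11}$$
as $\Lambda\to\infty$.

The quantity $P_\Lambda r_\Lambda(x)$ is an average, over $v\in H(x,\mathbb R)$, of
$$\mathbb E_\xi\,E(y,\Lambda\ell y),\qquad y=f(x,v+\beta(x)\xi).$$
By Fejér's theorem, it suffices to treat $E(y,s)=a(y)e^{2\pi\mathrm i ks}$ with $a$ continuous and $k\ne0$.

Consider any sequence $\Lambda\to\infty$ along which $(x,v)$ converges within the given compact set. As functions of $\xi$, the amplitudes $a(y)$ converge uniformly and the phases $\ell y$ converge in $C^2(\Xi)$. The limiting phase is analytic. It is nonconstant because $\zeta>0$ and $\beta>0$ at the limit point. Its gradient is therefore nonzero on an open set of full measure.

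Approximate the limiting amplitude in $L^1$ by a smooth function compactly supported in that set and in the interior of $\Xi$. For this smooth amplitude, one integration by parts bounds the integral by $O(1/\Lambda)$. This proves (11).

*Step 4: Averaging over several steps.* Let $X_j(x_0,\mathbf u)$ denote the state after $j$ steps under the open-loop controls $\mathbf u\in\mathbb R^{mj}$. It is analytic in both arguments. The second claim is the following.

> Let $j\ge1$ and let $C\subset\Omega$ be compact. Suppose that for each $x_0\in C$ there is a $\mathbf u$ with $\zeta(X_{j-1}(x_0,\mathbf u))>0$. Then $P_\Lambda^jr_\Lambda\to0$ uniformly on $C$.

For $j=1$, this follows from (11) and (F2). For $j\ge2$, write
$$P_\Lambda^jr_\Lambda(x_0)=\mathbb E\big[(P_\Lambda r_\Lambda)(x_{j-1})\big].$$
By (F2), the integrand vanishes unless $x_0,\dots,x_{j-1}$ all avoid $O_j$. Call this event $\mathcal E$.

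On $\mathcal E$, (F1) gives $\beta(x_k)\ge\beta_0>0$, with $\beta_0$ independent of $\Lambda$. Given the past, each control then has density at most $(2\beta_0)^{-m}$. Consequently, for a fixed cube $\Gamma$ containing all possible control sequences,
$$\Pr\big(\mathcal E,\ \zeta(x_{j-1})\le\rho\big)\le(2\beta_0)^{-m(j-1)}\operatorname{Leb}\big\{\mathbf u\in\Gamma:\zeta(X_{j-1}(x_0,\mathbf u))\le\rho\big\}.$$
The right side is independent of $\Lambda$ and upper semicontinuous in $x_0$. By analyticity, it decreases to zero as $\rho\downarrow0$. By Dini's theorem, it does so uniformly on $C$.

On the rest of $\mathcal E$, the state $x_{j-1}$ lies in a compact set to which (11) applies. Since $|P_\Lambda r_\Lambda|\le\|E\|$, the claim follows.

*Step 5: Correct the critic.* Let $C=\{x\in\Omega:Q(x)\le\|E\|/\delta\}$, which is compact. By Lemma 1(c), Step 4 applies to $C$ for some $j=N$. For large $\Lambda$,
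$$|P_\Lambda^Nr_\Lambda|\le\delta Q\quad\text{on all of }\Omega. \tag{12}$$
Indeed, outside $C$ this follows from $|r_\Lambda|\le\|E\|$. On $O_N$, the left side is zero. On $C\setminus O_N$, it tends uniformly to zero while $Q$ is bounded away from zero.

Define
$$W'=W_1+\sum_{j=0}^{N-1}P_\Lambda^jr_\Lambda .$$
This function is continuous and vanishes at the origin. Iterating (10) gives
$$W'\ge\sum_{j<N}P_\Lambda^jU_\Lambda+P_\Lambda^NW_1\ge0 .$$
By (10) and (12),
$$U_\Lambda+P_\Lambda W'\le W'-\delta Q+P_\Lambda^Nr_\Lambda\le W'.$$
Thus $(H_\Lambda,W',S)$ is certified.

It remains to show that $\int P_\Lambda^jr_\Lambda\,d\nu\to0$ for each $j<N$. For $j=0$, this follows from Fejér's theorem and the Riemann–Lebesgue lemma.

For $j\ge1$, the analytic function $x_0\mapsto\zeta(X_{j-1}(x_0,0))$ is positive at the origin, and hence almost everywhere. Apply Step 4 with $C=\{x_0\}$ for each such $x_0$, and use dominated convergence. Property 1 therefore holds for large $\Lambda$. ∎

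### Proof of Theorem 2

*Step 1: The actor.* Take a triple from Lemma 2(b) and multiply its critic by a constant slightly larger than one. Call the result $(H,W,S)$. It suffices to prove the theorem for this $W$. Inequality (5) now has a margin proportional to $Q$. Write
$$S=\{x^T\Pi x\le3\sigma\},\qquad S_1=\{x^T\Pi x\le2\sigma\},\qquad S_0=\{x^T\Pi x\le\sigma\}.$$

Extend $H$ continuously to a cube containing $\Omega$, and replace it by a periodic piecewise affine interpolant on a fine triangulation. It still equals $Kx$ on $S_1$. Let $d\ge0$ be a continuous piecewise affine function that is zero near the origin and at least one outside $S_0$. For $0<\alpha\le1$ and a positive integer $M$, put
$$G(x,\theta)=H(x,\theta)+\min\{\alpha z(M\theta),d(x)\}\,b,\qquad h(x)=G(x,\Lambda\ell x).$$
The function $h$ is continuous and has finitely many affine pieces on the cube.

Fix a sufficiently fine triangulation and a sufficiently small $\alpha$. Then there are $\gamma>0$ and a compact set $\mathcal A_0\subset\mathcal A$, both independent of $M$, such that $(x,G(x,\theta))\in\mathcal A_0$ and
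$$f(x,G)\in S_1,\qquad U(x,G)+W(f(x,G))\le W(x),\qquad\forall x\in S_1,\ \forall\theta, \tag{13}$$
$$\int_0^1\big[U(x,G)+W(f(x,G))\big]d\theta\le W(x)-4\gamma,\qquad\forall x\in\Omega\setminus S_0. \tag{14}$$
By (13), $V_h\le W$ on $S_1$. Put
$$\bar W=\max_\Omega W,\qquad\kappa=\min_{\mathcal A_0}\ell f_ub>0,\qquad C_0=3\max_{\mathcal A_0}|f_ub|/\kappa .$$
In what follows, $M$ is chosen large first, and then $\Lambda$.

*Step 2: Curves.* Call $y:[0,1]\to\Omega$ a *slow curve* if it is Lipschitz with constant $C_0/\Lambda$. For large $\Lambda$, a slow curve that meets $S_0$ lies in $S_1$. For a slow curve avoiding $S_0$, define
$$Y(\theta)=f\big(y(\theta),G(y(\theta),\theta)\big),\qquad s(\theta)=\ell Y(\theta).$$
On each of the $2M$ intervals where $z(M\theta)$ is affine,
$$Y'=\pm2\alpha Mf_u(y,G)b+O(1)$$
almost everywhere, with a fixed sign. The remainder is bounded independently of $M$, $\Lambda\ge C_0$, and $y$. For large $M$, the function $s$ is therefore monotone on each such interval, and
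$$|s'|\ge\alpha M\kappa,\qquad|Y'|\le C_0|s'|. \tag{15}$$

Cut these intervals at the points where $\Lambda s$ is an integer. This produces *full laps*, on which $\Lambda s$ covers a unit interval, and at most $4M$ *partial laps*.

Reparametrize each lap by $\theta'=\Lambda s-k\in[0,1]$, where $k$ is the appropriate integer. By (15), $Y$ becomes a slow curve. On a partial lap, it is extended by constants to all of $[0,1]$. The Jacobian of this change of variable is
$$\frac1{\Lambda|s'|}\le\frac1{\Lambda\alpha M\kappa}.$$

The pair $(y,G)$ varies by $O(1/\Lambda)$ on a lap. The ratio of the essential supremum to the essential infimum of the Jacobian is therefore $1+O(1/M)+O(1/\Lambda)$. Choose $M$ and $\Lambda$ so that this ratio is at most $1+\gamma/\bar W$. On a full lap $I$, the Jacobian integrates to $|I|$, so it is at most $(1+\gamma/\bar W)|I|$.

*Step 3: Induction on the horizon.* Let $V^T$ be the cost of the first $T$ steps under $h$. The claim is that every slow curve avoiding $S_0$ satisfies
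$$\int_0^1V^T(Y)\,d\theta\le\int_0^1W(Y)\,d\theta+2\gamma . \tag{16}$$
This is trivial for $T=0$. Assume it for $T$.

Let $y$ be a slow curve, and let $J\subset[0,1]$ be an interval on which $\Lambda\ell y(\theta)-\theta$ is an integer. Then $h(y(\theta))=G(y(\theta),\theta)$ on $J$. There are two cases.

If $y$ meets $S_0$, then
$$V^{T+1}\le W\quad\text{along }y. \tag{17}$$

Otherwise, by nonnegativity and (16),
$$\int_JV^{T+1}(y)\,d\theta\le\int_0^1\big[U(y,G)+W(Y)\big]d\theta+2\gamma\le\min_\theta W(y(\theta))-\gamma . \tag{18}$$
For the last inequality, freeze $y$ at a point where $W(y)$ is smallest and use (14). For large $\Lambda$, freezing changes the integral by at most $\gamma$, by uniform continuity.

Now take a slow curve avoiding $S_0$, and apply (17) or (18) to each reparametrized lap of its image $Y$. A full lap $I$ contributes at most $\int_IW(Y)\,d\theta$ to $\int_0^1V^{T+1}(Y)\,d\theta$. This is immediate under (17). Under (18), it follows from
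$$(1+\gamma/\bar W)\,|I|\,\big(\min_IW(Y)-\gamma\big)\le|I|\min_IW(Y).$$
Each partial lap contributes at most $\bar W/(\Lambda\alpha M\kappa)$. Their total is at most $4\bar W/(\Lambda\alpha\kappa)$, which is at most $2\gamma$ for large $\Lambda$.

This proves (16) for $T+1$. None of the choices of $M$ and $\Lambda$ depends on $T$. By monotone convergence, (17) and (18) hold with $V_h$ in place of $V^{T+1}$.

*Step 4: Initial states.* Let $v=\ell^T/|\ell|^2$, and note that $|v|\le C_0$. By convexity, each line parallel to $v$ that meets $\Omega$ does so in a segment. Cut this segment where $\Lambda\ell x$ is an integer. The pieces are slow curves of the form $x+\theta v/\Lambda$, with at most two partial pieces.

By (17) and (18), the integral of $V_h$ over a full piece is at most that of $W$. The partial pieces contribute $O(1/\Lambda)$. Fubini's theorem gives $\int_\Omega V_h\,dx<\infty$, which proves (a).

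The density of $\nu$ is uniformly continuous, and each piece has length $O(1/\Lambda)$. The same estimate therefore gives
$$\int V_h\,d\nu\le\int W\,d\nu+o(1)\quad\text{as }\Lambda\to\infty,$$
which proves (b). Property (c) holds because $h=Kx$ near the origin. ∎

### Proof of Theorem 3

Enlarge $\nu$ by a small multiple of Lebesgue measure, so that (a) will follow from (b). Put
$$S=\{W\le w/2\},\qquad S_1=\{W\le w\},\qquad W_1=(1+2\delta)W,\qquad r=(1+2\delta)\varrho,$$
where $\delta>0$ is small enough that $2\delta\int W\,d\nu\le\varepsilon/4$. At $u=\hat h(x)$,
$$U(x,u)+W_1(f(x,u))\le W_1(x)-2\delta Q(x)+r(x).$$

Off $S$, one has $Q\ge q$ for some $q>0$. By compactness of $\mathcal A_0$, there is an $\alpha_0\in(0,\alpha/(2\sqrt m)]$, independent of $\hat h$, with the following property. Adding any element of $\alpha_0\Xi$ to $\hat h(x)$ keeps the control allowed and raises the left side by at most $\delta q$.

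Let $H$ be the randomized actor $\hat h(x)+\beta(x)\xi$, where
$$\beta=\alpha_0\min\big\{1,\max\{0,2W/w-1\}\big\}.$$
Then
$$U_H+P_HW_1\le W_1-\delta Q+r .$$
Both $S$ and $S_1$ are invariant for every value of the noise, and $r=0$ on $S_1$.

A trajectory that is outside $S_1$ at time $j$ has therefore received noise of amplitude $\alpha_0$ at all earlier times. Extend $r$ by zero outside $\Omega$. For a fixed cube $\Gamma_j$ of control sequences,
$$P_H^jr(x_0)\le(2\alpha_0)^{-mj}\int_{\Gamma_j}r(X_j(x_0,\mathbf u))\,d\mathbf u . \tag{19}$$
Also, $r$ is bounded by a constant independent of $\hat h$.

The following consequence of the implicit function theorem is needed. If a $C^1$ map $\Phi$ into $\mathbb R^n$ has rank $n$ on a compact set $Z$, then
$$\int_Zr\circ\Phi\le C\int r$$
for all measurable $r\ge0$. The constant $C$ can be kept fixed under small $C^1$ perturbations of $\Phi$.

By Lemma 1(c), there is an $N$ such that every state can be steered in $N-n$ steps into a small neighborhood of the origin. From there, controllability of the linearization gives rank $n$ with respect to the next $n$ controls. By analyticity, $\mathbf u\mapsto X_N(x_0,\mathbf u)$ has rank $n$ almost everywhere, for every $x_0\in\Omega$.

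For each $x_0$, discard a set of controls of small measure and apply the preceding estimate on a compact remainder. The estimate persists for nearby initial states. Since $\Omega$ is compact, (19) shows that $\sup_\Omega P_H^Nr\to0$ as $\eta\to0$, uniformly over the actors $\hat h$ under consideration. Since $P_H^Nr=0$ on $S_1$, it follows that, for small $\eta$,
$$P_H^Nr\le\delta Q\quad\text{on }\Omega.$$

Controllability also implies that $[f_x(0,0)\ \ f_u(0,0)]$ has rank $n$. Hence $(x_0,\mathbf u)\mapsto X_j(x_0,\mathbf u)$ has rank $n$ at the origin, and therefore almost everywhere, for every $j\ge0$. Apply the same argument jointly in $(x_0,\mathbf u)$, discarding also the states where the density of $\nu$ is very large. This gives
$$\sum_{j<N}\int P_H^jr\,d\nu\le\varepsilon/4$$
for small $\eta$, again uniformly in $\hat h$.

Put $W'=W_1+\sum_{j<N}P_H^jr$. As in Step 5 of the proof of Lemma 3, the triple $(H,W',S)$ is certified, and
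$$\int W'd\nu\le\int W\,d\nu+\varepsilon/2 .$$
Lemma 4, with $\tau=\alpha/2$ and tolerance $\varepsilon/4$, gives the required actor. It equals $\hat h$ on $S$, where $W$ is a strict Lyapunov function, so the origin is asymptotically stable. ∎

## References

[1] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv preprint, December 2014; *J. Guidance, Control, and Dynamics*, vol. 39, 2016.

[2] A. Al-Tamimi, F. L. Lewis, and M. Abu-Khalaf, "Discrete-time nonlinear HJB solution using approximate dynamic programming: Convergence proof," *IEEE Trans. Systems, Man, and Cybernetics B*, vol. 38, 2008.

[3] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[4] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

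[5] E. D. Sontag and H. J. Sussmann, "Remarks on continuous feedback," *Proc. IEEE Conf. Decision and Control*, 1980.

[6] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[7] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[8] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function," *Systems & Control Letters*, vol. 52, 2004.

[9] E. D. Sontag, "Feedback stabilization using two-hidden-layer nets," *IEEE Trans. Neural Networks*, vol. 3, 1992.

[10] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Mathematics of Control, Signals, and Systems*, vol. 5, 1992.

[11] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, vol. 42, 2001.

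[12] Ö. Karabacak, R. Wisniewski, and J.-J. Leth, "On the almost everywhere stability of discrete-time dynamical systems," arXiv:1609.07539, 2016.

[13] A. Raghunathan and U. Vaidya, "Optimal stabilization using Lyapunov measures," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[14] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré C*, vol. 22, 2005.

[15] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

[16] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Machine Learning Research*, vol. 9, 2008.

[17] E. A. Feinberg and A. Piunovskiy, "Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria," *SIAM J. Control and Optimization*, vol. 57, 2019.

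[18] J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics*, vol. 60, 1954.

[19] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[20] N. Chernov and D. Dolgopyat, "Brownian Brownian motion I," *Memoirs of the AMS*, vol. 198, 2009.

[21] S. C. Milne, "Peano curves and smoothness of functions," *Advances in Mathematics*, vol. 35, 1980.

[22] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," *Proc. ICLR*, 2018.
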